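# Closure Operators on Anchored Orders and Countable Confluences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soldano showed that the ranges of closure operators on a finite confluence are its subsets closed under local meet. The widest result of this kind that we know, due to Ranzato, requires every lower bound of every subset to lie below a maximal one. We replace maximal lower bounds by *anchors* and characterize the ranges on a strictly larger class, the anchored orders. Among countable confluences this class is exact: outside it, the ranges are not closed under intersection, so no system of closure rules describes them. We also characterize the intersections of ranges in every countable confluence, with no completeness assumption. Exact converses are proved as well for orders of finite width and for two further classes of countable orders. This answers a question of Dacar within these classes, and Morgado's problem for countable confluences. We show that the two results on countable confluences fail for an uncountable one, and that the two properties in Dacar's question are independent in general.

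## 1. Introduction

In a complete lattice, the range of a closure operator, or *closure subset*, is the same thing as a subset closed under meets. Motivated by the mining of connected patterns, Soldano [13] introduced *confluences*, the orders whose principal up-sets are meet-semilattices with a top. His Theorem 1 says that the closure subsets of a finite confluence are the subsets closed under the meets of these up-sets. He remarks that this persists when the up-sets are complete lattices. Such complete structures are the chainmails of [4].

Order theory provides wider statements. Hawrylycz and Reiner [7] proved that the closure subsets of any finite order are the subsets closed under maximal lower bounds. Ranzato [10] proved the same whenever every lower bound of every subset lies below a maximal lower bound, which covers all directed complete orders. Dacar [2] studies this class under the name *default enabled*. Ronse [12] reviews the subject and studies closure subsets that need not form a complete lattice.

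These results give sufficient conditions, and two problems ask for exact ones. Dacar [2, Section 2] asks for a structural description of the orders in which closure subsets are closed under intersection. He asks the same for the orders in which the fixed points of every monotone extensive map form a closure subset. Much earlier, Morgado [9] proposed a description, by relative quasi-infima, of the orders whose closure operators form a complete lattice. Ranzato [11] refuted it.

We first define the *anchors* of a subset. They include its maximal lower bounds but may exist when it has none. If all pairs and chains have enough anchors, then the closure subsets are the subsets containing the anchors of their pairs and chains (Theorem 1). This contains the characterizations above, and applies to confluences in which the characterization by maximal lower bounds is false.

We then show that for countable confluences nothing more is possible. In every countable confluence, the intersections of closure subsets are exactly the subsets closed under a generalized local meet (Theorem 2). Moreover, the hypothesis of Theorem 1 is equivalent there to each of Dacar's two properties and to Morgado's property (Theorem 3).

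Finally we answer Dacar's question for some orders without meets. For orders of finite width, and for countable orders without infinite antichains, both properties are equivalent to directed completeness (Theorem 4). Theorem 5 treats countable orders with local tops and no infinite binary tree. We do not settle either problem for arbitrary orders.

Section 2 fixes the notation and Section 3 proves the characterization. Sections 4 and 5 give the converses, and Section 6 examines their hypotheses. The longer proofs are in Appendix A. We use the axiom of choice throughout.

## 2. Closure operators on an ordered set

### 2.1. Closure subsets and confluences

Let $E$ be an ordered set, possibly infinite. For $Y\subseteq E$ and $t\in E$, put $Y^t=\{y\in Y: y\ge t\}$. Let $L(Y)$ be the set of lower bounds of $Y$, so that $L(\emptyset)=E$. Chains may be empty, but directed sets may not.

We write $\omega^*$ for the infinite descending chain $y_0>y_1>\cdots$, and $\mathbb B$ for the tree of finite binary words under the prefix order. The ordinal sum $D\oplus D'$ places all of $D$ below all of $D'$.

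A *preclosure map* is a monotone map $g:E\to E$ with $g(t)\ge t$ for all $t$. A *closure operator* is an idempotent preclosure map. A set $C$ is a closure subset if and only if every $C^t$ has a least element, which is then the closure of $t$ [1].

**Definition 1.** $E$ is a *local semilattice* if any two elements of any $E^t$ have a meet $x\wedge_t y$ in $E^t$. It has *local tops* if every $E^t$ has a greatest element $\top_t$. It is a *confluence* if both conditions hold.

This is the definition of [13], without finiteness. If $t\le u$, $Z\subseteq E^u$ and $\bigwedge_t Z$ exists, then $\bigwedge_u Z=\bigwedge_t Z$. In particular $\top_u=\top_t$. We write $T$ for the set of local tops, so that $T^t=\{\top_t\}$.

### 2.2. Closure rules

A *closure rule* is a requirement of the form "if $Z\subseteq C$ then $q\in C$". The subsets obeying a given system of rules are closed under intersection. Hence any characterization of closure subsets by closure under operations, even partial, infinitary or multivalued ones, implies the first property below.

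- **(I)** Every intersection of closure subsets is a closure subset.
- **(P)** For every preclosure map $g$, the set $\mathrm{Fix}(g)$ of its fixed points is a closure subset.
- **(I₂)** The intersection of any two closure subsets is a closure subset.

Dacar's properties are (I) and (P). Each implies (I₂), since $\mathrm{Fix}(f_0\circ f_1)=\mathrm{Fix}(f_0)\cap\mathrm{Fix}(f_1)$ for closure operators $f_0,f_1$.

**Lemma 1.** *If $C$ is a closure subset of $E^t$, then $C\cup(E\setminus E^t)$ is a closure subset of $E$. If $E$ satisfies* (I₂)*, so does $E^t$.*

**Proof.** An element outside $E^t$ belongs to the enlarged set, and above $u\in E^t$ the enlarged set is $C^u$. For the second claim, enlarge two closure subsets of $E^t$, intersect them, and restrict the result to $E^t$. ∎

## 3. Closure operators on an anchored order

### 3.1. Coherent meet as a generalization of local meet

A closure operator that raises $t$ to $s$ must raise every $u\ge t$ to an element above $s$. We isolate this constraint. It has the form of a simulation in the sense of Milner [8], and of the Ore condition in the calculus of fractions [6].

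**Definition 2.** Let $Y\subseteq E$. A *$Y$-simulation* is a relation $R$, contained in $\le$, such that:

- (S1) if $t\,R\,s$ and $t\le u$, then $u\,R\,v$ for some $v\ge s$;
- (S2) if $y\,R\,s$ and $y\in Y$, then $s=y$.

The union of all $Y$-simulations is a $Y$-simulation. We denote it by $\preceq_Y$ and put $M_Y(t)=\{s: t\preceq_Y s\}$.

**Lemma 2.**

1. *The relation $\preceq_Y$ is reflexive and transitive. If $t\preceq_Y s$ and $t\le r\le s$, then $t\preceq_Y r$.*
2. *$M_Y(t)$ is a directed set of lower bounds of $Y^t$.*
3. *If a preclosure map $g$ fixes every element of $Y$, then $g(t)\in M_Y(t)$.*
4. *For $u\ge t$, the set $M_Y(u)$ is unchanged when $E,Y$ are replaced by $E^t,Y^t$.*

**Proof.** (1) Equality is a $Y$-simulation. Applying (S1) twice shows that the composite of two $Y$-simulations is one. The set of pairs $(t,r)$ with $t\le r\le s$ for some $s\in M_Y(t)$ is also one.

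(2) Let $s,s'\in M_Y(t)$. Applying (S1) to $t\preceq_Y s$ and $t\le s'$ gives $v\ge s$ with $s'\preceq_Y v$. Thus $v\in M_Y(t)$ bounds both. For $y\in Y^t$, conditions (S1) and (S2) with $u=y$ give $y\ge s$.

(3) The graph of $g$ is a $Y$-simulation.

(4) Since $E^t$ is an up-set, its $Y^t$-simulations are $Y$-simulations of $E$, and $\preceq_Y$ restricts to one of them. ∎

**Definition 3.** The greatest element of $M_Y(t)$, if there is one, is the *coherent meet* $m_Y(t)$. The set $Y$ is *closed under coherent meet* if it contains every $m_Y(t)$ that exists. The order $E$ is *coherently complete* if $m_Y(t)$ exists for all $Y$ and $t$.

If $m=m_Y(t)$, transitivity gives $M_Y(m)=\{m\}$. Therefore $Y$ is closed under coherent meet exactly when
$$M_Y(t)=\{t\}\ \Longrightarrow\ t\in Y. \tag{1}$$

Suppose that every $E^t$ is a complete lattice, as in a finite confluence. Then $t\mapsto\bigwedge_t Y^t$ is a preclosure map fixing $Y$, and Lemma 2 gives $m_Y(t)=\bigwedge_t Y^t$. In that case Definition 3 is Soldano's closure under local meet.

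**Proposition 1.** *Let $E$ be any ordered set.*

1. *The set of common fixed points of a family of preclosure maps is closed under coherent meet.*
2. *$C$ is a closure subset if and only if every $m_C(t)$ exists and lies in $C$. Its closure operator is then $m_C$.*
3. *$E$ is coherently complete if and only if every subset closed under coherent meet is a closure subset. In that case* (I) *and* (P) *hold.*

**Proof.** Item 1 follows from Lemma 2(3) and (1).

If $C$ is the range of a closure operator $f$, then $f(t)\in M_C(t)\cap C^t$. Lemma 2(2) gives $f(t)=m_C(t)$. Conversely, if $m_C(t)\in C$, the same lemma makes it the least element of $C^t$. This proves item 2 and the forward direction of item 3.

For the reverse direction, given $Y$, put $Y^*=\{t:M_Y(t)=\{t\}\}\supseteq Y$. Every $Y^*$-simulation is a $Y$-simulation, and $\preceq_Y$ is a $Y^*$-simulation. So $M_{Y^*}=M_Y$, and $Y^*$ satisfies (1). Hence $Y^*$ is a closure subset, and $m_Y(t)$ exists by item 2. Finally, (I) and (P) follow from item 1. ∎

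As with finite confluences, the structure passes to closure subsets.

**Corollary 1.** *A closure subset $C$ of a coherently complete order $E$ is coherently complete.*

**Proof.** Let $f$ be its closure operator, and let $Y\subseteq C$ satisfy (1) in $C$. Relate $t\in E$ to $s\in C$ when $f(t)\preceq_Y s$ in $C$. By monotonicity of $f$ this is a $Y$-simulation of $E$. It relates every $t\notin Y$ to some $s>t$. So $Y$ is a closure subset of $E$, hence of $C$, and Proposition 1(3) applies. ∎

### 3.2. Subsets closed under anchors as closure subsets

We now give a criterion that involves only the sets of lower bounds of pairs and chains.

**Definition 4.** An *anchor* of $Z\subseteq E$ is an element $q\in L(Z)$ that no $\emptyset$-simulation of the ordered set $L(Z)$ relates to an element $s>q$. The set $Z$ has *enough anchors* if every lower bound of $Z$ lies below an anchor of $Z$. *Enough maximal lower bounds* is defined in the same way. The order $E$ is *anchored* if every pair and every chain has enough anchors.

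Anchors can be described by a game played inside $L(Z)$. From a position $(t,s)$, the first player picks $u\ge t$. The second must answer with a common upper bound $v$ of $u$ and $s$, and the position becomes $(u,v)$. Then $q$ is an anchor if the second player cannot play forever, against all moves of the first, from any $(q,s)$ with $s>q$.

Every maximal lower bound is an anchor. In a confluence, the anchors of a finite set $Z$ are exactly its local meets. Indeed these are maximal in $L(Z)$, and $t\mapsto\bigwedge_t Z$ is a preclosure map of $L(Z)$ that moves every other element. The anchors of $\emptyset$ are thus the local tops.

**Lemma 3.** *In any ordered set, a subset $C$ closed under coherent meet contains the anchors of every $Z\subseteq C$.*

**Proof.** If $u\in L(Z)$, then $M_C(u)\subseteq L(Z)$ by Lemma 2(2). So $\preceq_C$ restricts to an $\emptyset$-simulation of $L(Z)$. An anchor $q$ therefore has $M_C(q)=\{q\}$, and $q\in C$ by (1). ∎

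**Theorem 1.** *Let $E$ be an anchored order of any cardinality. For $C\subseteq E$ the following are equivalent:*

1. *$C$ is a closure subset;*
2. *$C$ is closed under coherent meet;*
3. *$C$ contains the anchors of every pair and every chain contained in $C$, including the empty chain.*

*Thus $E$ is coherently complete, and the closure operator with range $C$ is $m_C$. If all pairs and chains of $E$ have enough maximal lower bounds, these may replace the anchors in item 3.*

**Proof.** Proposition 1 and Lemma 3 give $1\Rightarrow2\Rightarrow3$. Assume item 3 and fix $t$. Every pair or chain $Z\subseteq C^t$ has an anchor above $t$, and hence a lower bound in $C^t$. By Zorn's lemma, $C^t$ has a minimal element $c$. For any other $c'\in C^t$, a lower bound of $\{c,c'\}$ in $C^t$ must equal $c$. So $c$ is least.

The same argument works with maximal lower bounds when there are enough of them. The remaining claims follow from Proposition 1. ∎

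Theorem 1 contains the characterizations of Soldano and of Ranzato. The extension is proper even for countable confluences.

**Example 1.** The order $F=\mathbb B\oplus\omega^*$ is a countable confluence. A nonempty chain without a least element is an infinite subset of $\omega^*$. Its set of lower bounds is $\mathbb B$, which has no maximal element.

Yet every word $q$ is an anchor of such a chain: if $s>q$, one of the two children of $q$ has no common upper bound with $s$ in $\mathbb B$. So $F$ is anchored. The subset $\omega^*$ contains all maximal lower bounds of its subsets, but it omits these anchors and is not a closure subset.

**Proposition 2.** *A countable order with local tops is coherently complete if and only if it is anchored.*

**Proof.** One direction is Theorem 1. Assume coherent completeness. The empty set, and any set with a least element, have enough maximal lower bounds. A nonempty countable chain without a least element has the same lower bounds as a strictly decreasing sequence. So it suffices to treat a set $Z$ that is an incomparable pair or such a sequence.

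Put $Y=Z\cup T$, which is disjoint from $L(Z)$. For $u\notin L(Z)$, the set $Y^u$ is a nonempty finite chain. Let $h(u)$ be its least element. Let $R$ consist of the pairs $(u,h(u))$ together with the greatest $\emptyset$-simulation of $L(Z)$.

The map $h$ is monotone on the up-set $E\setminus L(Z)$ and fixes $Y$. To see that $R$ is a $Y$-simulation, it remains to check (S1) for $t\,R\,s$ in $L(Z)$ and $t\le u\notin L(Z)$. There $h(u)\in Z\cup\{\top_t\}$, so $h(u)\ge s$.

Now let $t\in L(Z)$ and $m=m_Y(t)$. Then $t\le m\in L(Z)$ and $M_Y(m)=\{m\}$. Since $R$ is contained in $\preceq_Y$, the element $m$ is an anchor of $Z$. ∎

## 4. Closure operators on a countable confluence

### 4.1. Intersections of closure subsets

A simulation need not come from any map. We show that in a countable local semilattice it is always witnessed by closure operators, which we build from finite pieces.

**Definition 5.** Let $S$ be a meet-semilattice and $Y\subseteq S$. An *approximation* is a map $p$ from a finite subset of $S$ to $S$ such that, for all $u,w\in\operatorname{dom}p$,
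$$u\preceq_Y p(u),\qquad\text{and}\qquad u\le p(w)\ \Longrightarrow\ p(u)\le p(w).$$

Suppose that an increasing sequence of approximations has a union $f$ defined on all of $S$. Then $f$ is extensive and fixes $Y$. It is monotone because $u\le w$ implies $u\le f(w)$. Taking $u=f(w)$ shows that it is idempotent. So $f$ is a closure operator fixing $Y$.

**Lemma 4.** *Let $p$ be an approximation, $u\notin\operatorname{dom}p$ and $s\in M_Y(u)$. Let $A$ be the set of values of $p$ above $u$. There is $c\ge s$ such that setting $p(u)=\bigwedge(A\cup\{c\})$ gives an approximation.*

**Proof.** Start with $c=s$. Suppose some $w\in\operatorname{dom}p$ has $w\le c$ but $p(w)\not\le c$. Condition (S1), applied to $w\preceq_Y p(w)$, gives $v\ge p(w)$ with $c\preceq_Y v$. Replace $c$ by $v$. Since $c$ only increases, each $w$ is treated at most once. We end with $c\in M_Y(u)$, $c\ge s$, such that $w\le c$ implies $p(w)\le c$ for all $w\in\operatorname{dom}p$.

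Put $d=\bigwedge(A\cup\{c\})$. As $u\le d\le c$, Lemma 2(1) gives $u\preceq_Y d$. If $u\le p(w)$, then $p(w)\in A$ and $d\le p(w)$. If $w\le d$, then $p(w)\le c$ by the choice of $c$. Also $p(w)\le a$ for every $a\in A$, because $p$ is an approximation. Hence $p(w)\le d$. ∎

**Theorem 2.** *Let $E$ be a countable local semilattice, for instance a countable confluence, and let $Y\subseteq E$. Then $t\preceq_Y s$ if and only if $t\le s\le f(t)$ for some closure operator $f$ fixing every element of $Y$. Consequently, $Y$ is an intersection of closure subsets if and only if it is closed under coherent meet.*

**Proof.** If such an $f$ exists, Lemma 2 gives $t\preceq_Y s$. Conversely, let $t\preceq_Y s$. By Lemma 2(4), the assignment $t\mapsto s$ is an approximation in $S=E^t$ relative to $Y^t$. Extend it along an enumeration of $S$ by Lemma 4. Extend the resulting closure operator to $E$ by Lemma 1.

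If $Y$ satisfies (1), we thus obtain for every $t\notin Y$ a closure subset containing $Y$ and omitting $t$. The converse is Proposition 1(1). ∎

### 4.2. The exact range of the characterization

The chain $\mathbb N\oplus\omega^*$ is not anchored. Adding to $\omega^*$ either the even or the odd numbers gives two closure subsets whose intersection is not one. The next theorem produces two such subsets in every countable confluence that is not anchored.

**Theorem 3** (proof in Appendix A). *In a countable local semilattice, the properties* (I₂), (I), (P) *and coherent completeness are equivalent. In a countable confluence $F$ they are also equivalent to each of the following:*

- (a) *$F$ is anchored, that is, every strictly decreasing sequence has enough anchors;*
- (b) *the closure operators of $F$, ordered pointwise, form a complete lattice;*
- (c) *any two closure operators of $F$ have a least upper bound among closure operators.*

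Thus, if any system of closure rules describes the closure subsets of a countable confluence, the rules of Theorem 1 do.

## 5. From confluences to narrow orders

Without local meets, Lemma 4 is unavailable. In narrow orders we can use cofinal chains instead. The first part of the next lemma is the classical splitting argument, as in Erdős and Tarski [5].

**Lemma 5.** *A nonempty ordered set $Q$ containing no copy of $\mathbb B$ has an element $q$ with $Q^q$ directed. A directed set that is countable or of finite width has a cofinal chain.*

**Proof.** If no $Q^q$ is directed, then above every element there are two elements without a common upper bound. Iterating this choice embeds $\mathbb B$.

In a countable directed set, a cofinal chain is built by recursion along an enumeration. An order of finite width is a finite union of chains by Dilworth's theorem [3]. If none of these chains is cofinal, choose for each an element lying below none of its members. An upper bound of the chosen elements belongs to none of the chains, a contradiction. ∎

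For $Y\subseteq E$, let $N(Y)$ be the set of all $u$ such that $Y^u$ has no least element.

**Lemma 6.** *Let $t\in N(Y)$ and $D=N(Y)^t$. Suppose that $Y^u=Y^t$ for all $u\in D$, and that $D$ has a cofinal chain but no maximal element. Then* (I₂) *fails.*

**Proof.** The hypothesis gives $D=L(Y^t)\cap E^t$, so $D$ is a down-set of $E^t$. Take a well-ordered cofinal chain in $D$. It has no last element, so its even and odd positions form disjoint cofinal chains $K_0,K_1$. Put $C_i=Y^t\cup K_i$.

For $u\in D$, the first element of $K_i$ above $u$ is least in $C_i^u$. For $u\in E^t\setminus D$ we have $C_i^u=Y^u$, which has a least element. So $C_0$ and $C_1$ are closure subsets of $E^t$. Their intersection $Y^t$ has no least element. Apply Lemma 1. ∎

**Theorem 4** (proof in Appendix A). *Let $E$ have finite width, or be countable with no infinite antichain. Then each of* (I₂), (I), (P) *holds if and only if every directed subset of $E$ has a least upper bound.*

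**Theorem 5.** *Let $E$ be countable, have local tops and contain no copy of $\mathbb B$. Then each of* (I₂), (I), (P) *holds if and only if every pair and every strictly decreasing sequence has enough maximal lower bounds.*

**Proof.** The condition extends to all chains, as in the proof of Proposition 2. It is therefore sufficient by Theorem 1 and Proposition 1.

Suppose it fails for $Z$, with no maximal lower bound above $t_1\in L(Z)$. Then $Z$ is an incomparable pair or a strictly decreasing sequence. For $Y=Z\cup T$ we have $N(Y)=L(Z)$, and $Y^u=Z\cup\{\top_{t_1}\}$ for all $u\in L(Z)^{t_1}$. Lemma 5 gives $t\in L(Z)^{t_1}$ such that $L(Z)^t$ has a cofinal chain. By Lemma 6, (I₂) fails, and so do (I) and (P). ∎

**Example 2.** The condition of Theorem 5 is strictly weaker than Ranzato's. Take three incomparable elements $y_1,y_2,y_3$ under a top. Add an antichain of elements $a_{j,n}$, for $j\in\{1,2,3\}$ and $n\in\mathbb N$, with $a_{j,n}<y_i$ exactly when $i\ne j$. Add a chain $z_0<z_1<\cdots$ with $z_n<a_{j,m}$ exactly when $n\le m$.

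This order has no infinite decreasing sequence and no copy of $\mathbb B$. Its only incomparable pairs with infinitely many lower bounds are pairs of $y_i$, and these have enough maximal lower bounds among the $a_{j,n}$. However, $L(\{y_1,y_2,y_3\})=\{z_n:n\in\mathbb N\}$ has no maximal element.

## 6. The role of the hypotheses

**Proposition 3** (proof in Appendix A). *There exist:*

1. *a countable order with a top that satisfies* (I) *but not* (P)*;*
2. *a countable order with no copy of $\mathbb B$ that satisfies* (P) *but not* (I)*;*
3. *an uncountable confluence that satisfies* (I) *but is not coherently complete.*

Items 1 and 2 show that Dacar's two properties are independent. They also show that Theorem 3 needs local meets, and that Theorem 5 needs both the exclusion of $\mathbb B$ and the local tops.

In item 3, some subset closed under coherent meet is not a closure subset. By (I) it is not an intersection of closure subsets either. So countability cannot be removed from Theorem 2 or Theorem 3.

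## 7. Discussion

For a countable confluence, the results give the following alternative.

- If every strictly decreasing sequence has enough anchors, the closure subsets are the subsets containing the local tops, the local meets of their pairs and the anchors of their strictly decreasing sequences. In a finite confluence the last requirement is empty, and this is Soldano's theorem.
- Otherwise no system of closure rules describes the closure subsets. Closure under coherent meet then describes their intersections, which form the smallest family containing them that rules can define.

Only pairs and chains occur in Theorem 1, whereas Ranzato's hypothesis concerns all subsets. Example 2 shows that this restriction alone enlarges the class, and Example 1 shows that anchors enlarge it again. By Theorem 4, neither gain is possible in finite width.

## 8. Conclusion

The characterization of closure subsets by local meets extends to all anchored orders, and among countable confluences this is its exact range. The problems of Dacar and Morgado remain open for arbitrary orders. Proposition 3 shows that a general answer must treat (I) and (P) separately, and that coherent completeness is not the answer for (I) on uncountable confluences. We do not know whether Theorem 4 holds for all uncountable orders without infinite antichains.

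## A. Proofs

### Proof of Theorem 3

Coherent completeness implies (I) and (P), and each of these implies (I₂). Suppose that (I₂) holds but that some $J=M_Y(t)$ has no greatest element. By Lemmas 1 and 2(4), we may replace the order by $S=E^t$ and $Y$ by $Y^t$. So $S$ is a countable meet-semilattice with least element $t$. By Lemma 2, $J$ is a directed down-set of $S$, and it has no maximal element. We build two closure operators fixing $Y$ with no common fixed point in $J$.

Let $p$ be an approximation. Call $x\in J$ *free for $p$* if some $x'\in J$ with $x'>x$ lies below every value of $p$ that lies above $x$. Call such an $x'$ a *witness*. Let $\Phi(p)$ be the set of elements of $J$ that are not free. The empty approximation has $\Phi=\emptyset$, and every value of $p$ lying in $J$ belongs to $\Phi(p)$.

*The set $\Phi(p)$ is finite.* Let $x\in\Phi(p)$, and let $A$ be the set of values of $p$ above $x$. Given $r\in J\cap L(A)$, choose $z\in J$ above $x$ and $r$. The element $\bigwedge(A\cup\{z\})$ belongs to $J\cap L(A)$ and lies above both $x$ and $r$. Since $x$ is not free, this element equals $x$. So $x$ is the greatest element of $J\cap L(A)$. Thus $A$ determines $x$, and there are finitely many possible sets $A$.

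*The construction.* We grow two approximations $p_0,p_1$, initially empty, while maintaining
$$\Phi(p_0)\cap\Phi(p_1)=\emptyset. \tag{2}$$

Suppose we wish to define $p_0$ at a new element $u$. Each of the finitely many $x\in\Phi(p_1)$ is free for $p_0$, with a witness $x'$. Choose $z\in J$ above all these witnesses. Since $t\preceq_Y z$ and $t\le u$, there is $s\in M_Y(u)$ with $s\ge z$. Lemma 4 extends $p_0$ by a value $d=\bigwedge(A\cup\{c\})$, where $c\ge s$ and $A$ is a set of old values of $p_0$.

Let $x\in\Phi(p_1)$ satisfy $x\le d$. Then $x$ lies below all members of $A$, hence so does $x'$. Also $x'\le z\le c$, so $x'\le d$. Every witness therefore remains a witness, and (2) is preserved. The same step applies to $p_1$.

Alternating these steps along an enumeration of $S$ gives closure operators $f_0,f_1$ fixing $Y$. A common fixed point in $J$ would be a value of both approximations at some finite stage, contrary to (2).

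By (I₂), the set $\mathrm{Fix}(f_0)\cap\mathrm{Fix}(f_1)$ is the range of a closure operator $f$, which fixes $Y$. Lemma 2(3) gives $f(t)\in J$. This is a common fixed point in $J$, a contradiction. The first assertion is proved.

Now let $F$ be a countable confluence. Finite sets, and sets with a least element, have enough anchors. Every other chain has the same lower bounds as a strictly decreasing sequence. So the two forms of (a) agree, and (a) is equivalent to coherent completeness by Proposition 2.

The pointwise order of closure operators is the reverse of the inclusion of their ranges. Hence (I) implies (b), and (b) implies (c). Assume (c), and let $C_0,C_1$ be closure subsets. There is then a greatest closure subset $C$ contained in $C_0\cap C_1$. Every closure subset contains $T$, and $T\cup\{x\}$ is a closure subset for every $x$. So each $x\in C_0\cap C_1$ belongs to $C$, which proves (I₂). ∎

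### Proof of Theorem 4

If $E$ is directed complete, Zorn's lemma gives every subset enough maximal lower bounds. Then (I) and (P) hold by Theorem 1 and Proposition 1. This direction is known [10, 2].

Conversely, let $J$ be a directed set whose set $U$ of upper bounds has no least element. We construct a set $Y$ to which Lemma 6 applies.

Following Hausdorff's cofinality argument, well-order $U$ and let $Y_0$ consist of the elements that lie above no earlier element. Every $u\in U$ lies above a member of $Y_0$, namely the earliest element of $U$ below $u$. Moreover $Y_0$ has no infinite strictly increasing sequence, since its positions in the well-order would decrease.

Define recursively $Y_\alpha=Y_0\cup\{q_\beta:\beta<\alpha\}$, choosing $q_\alpha$ maximal in $N(Y_\alpha)$ for as long as this is possible. As $q_\alpha\notin Y_\alpha$, the recursion stops. Let $Y$ be the final set, so that $N(Y)$ has no maximal element.

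*If $\alpha<\beta$, then $q_\alpha\not\le q_\beta$.* Otherwise fix $\alpha$ and take the least offending $\beta$. Then $q_\beta>q_\alpha$, and no $q_\gamma$ with $\alpha\le\gamma<\beta$ lies above $q_\beta$. So $Y_\alpha$ and $Y_\beta$ have the same elements above $q_\beta$. This gives $q_\beta\in N(Y_\alpha)$, contradicting the maximality of $q_\alpha$.

It follows that the $q_\alpha$ contain no infinite strictly increasing sequence, and hence neither does $Y$.

*Every nonempty family of up-sets of $Y$ has a minimal member.* Otherwise take up-sets $V_0\supsetneq V_1\supsetneq\cdots$ and choose $v_n\in V_n\setminus V_{n+1}$. Then $v_n\not\le v_m$ for $m<n$. Ramsey's theorem gives an infinite strictly increasing subsequence or an infinite antichain. Both are excluded.

Choose $t_0\in J$ with $Y^{t_0}$ minimal. As $J$ is directed, $Y^{t_0}=Y\cap U$. This set contains $Y_0$, so a least element of it would be least in $U$. Therefore $t_0\in N(Y)$, and $N(Y)$ is nonempty.

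Now choose $t_1\in N(Y)$ with $Y^{t_1}$ minimal. Then $Y^u=Y^{t_1}$ for all $u\in N(Y)^{t_1}$. The tree $\mathbb B$ has an infinite antichain, so it does not embed in $E$. Lemma 5 gives $t\in N(Y)^{t_1}$ such that $N(Y)^t$ has a cofinal chain. By Lemma 6, (I₂) fails, and so do (I) and (P). ∎

### Proof of Proposition 3

By Proposition 1 and Lemma 3, a closure subset of any order contains the maximal lower bounds of its pairs. Items 1 and 3 also use the following fact.

**Claim.** *Suppose that $D$ is its own only closure subset, and that all pairs and nonempty chains of $D$ have enough maximal lower bounds. Then $D\oplus\omega^*$ satisfies* (I).

To see this, let $C\subseteq D\oplus\omega^*$ contain the top, as every closure subset does. If $C\cap\omega^*$ is infinite, then $C$ is a closure subset exactly when $C\cap D$ is a closure subset of $D$, that is, when $D\subseteq C$. If $C\cap\omega^*$ is finite, then $C$ is a closure subset exactly when $(C\cap D)\cup\{1\}$ is a closure subset of $D\oplus\{1\}$. This last condition thus holds for all closure subsets $C$.

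Now let $C$ be an intersection of closure subsets. If $C\cap\omega^*$ is infinite, they all contain $D$, and so does $C$. Otherwise use (I) in $D\oplus\{1\}$, which is anchored. This proves the Claim.

**Item 1.** Let $D$ consist of the triples $(\sigma,a,b)$ with $\sigma\in\mathbb B$ and $a\le b$ in $\mathbb N$. Put
$$(\sigma,a,b)<(\tau,a',b')\iff(\sigma=\tau\text{ and }b<a')\ \text{ or }\ (\sigma<\tau\text{ and }b\le a').$$
This is a strict order in which every element has finitely many predecessors. So nonempty sets have enough maximal lower bounds.

Let $C$ be a closure subset and fix $(\sigma,a,b)$. For $j=0,1$, choose $c_j\in C$ above $(\sigma j,b+2,b+2)$. Let $k\ge b+2$ be the smaller of their second coordinates. The common lower bounds of $c_0,c_1$ are the $(\rho,a',b')$ with $\rho\le\sigma$ and $b'\le k$. Every $(\sigma,a',k)$ is maximal among them.

Hence $C$ contains the incomparable elements $(\sigma,b+1,k)$ and $(\sigma,k,k)$. The triple $(\sigma,a,b)$ is a maximal lower bound of these two, so it lies in $C$. Thus $C=D$, and $D\oplus\omega^*$ satisfies (I) by the Claim.

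Define $g(\sigma,a,b)=(\sigma,b+1,b+1)$, and let $g$ be the identity on $\omega^*$. This is a preclosure map. Its set of fixed points is $\omega^*$, which is not a closure subset. So (P) fails.

**Item 2.** Order $Q=\mathbb N^2$ by $(i,k)<(j,l)$ if and only if $i<j$. On $Q\times\mathbb N$, put $(i,k,n)\le(j,l,m)$ when one of the following holds:

- $(i,k)=(j,l)$ and $n\le m$;
- $j=i+1$ and $n\le\max(k,m)$;
- $j\ge i+2$.

This is an order. For each $q\in Q$ add two maximal elements, each lying above exactly the $(q',n)$ with $q'\le q$. Call the result $E$.

A preclosure map $g$ fixes the maximal elements, so it maps each chain $\{q\}\times\mathbb N$ into itself. Fix $(i,k)$ and write $g(i+2,0,0)=(i+2,0,m)$. For $n\ge\max(k,m)$ we have
$$(i,k,n)\le(i+1,n,n)\le(i+2,0,0).$$
Applying $g$ to the second inequality shows that $(i+1,n,n)$ is fixed. Applying it to the first then shows that $(i,k,n)$ is fixed. So every sequence $x,g(x),g^2(x),\dots$ becomes constant, and its final value is the least fixed point above $x$. This proves (P).

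For $r\in\mathbb N$, the map $(q,n)\mapsto(q,\max(n,r))$, extended by the identity, is a closure operator. The intersection of these ranges is the set of maximal elements, which is not a closure subset. So (I) fails.

Finally, a copy of $\mathbb B$ would avoid the maximal elements. Its two main subtrees are mutually incomparable, so the first coordinate $i$ is bounded on the copy. The nodes above a node with the largest $i$ would then form a chain, which is impossible.

**Item 3.** Let $H$ be the lattice of clopen subsets of $\{0,1\}^{\omega_1}$ that omit the zero point. Each member depends on finitely many coordinates, and $H$ has no greatest element. A *filter* is a nonempty up-set of $H$ closed under binary intersection.

Form $D$ by adding to $H$ two elements $e_0(b,V),e_1(b,V)$ for each filter $V$ without a least element and each lower bound $b\in H$ of $V$. For $x=e_j(b,V)$, put $x^-=b$ and $x^+=V$. For $x\in H$, put $x^-=x$ and $x^+=H^x$. Define
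$$x\le y\iff x=y\ \text{ or }\ y^-\in x^+.$$
The element $x^-$ is a lower bound of $x^+$, and belongs to $x^+$ only when $x\in H$. It follows that $\le$ is an order extending that of $H$, and that $x\le y$ implies $x^-\subseteq y^-$.

If $x,y$ are incomparable, a common lower bound $z$ has $x^-,y^-\in z^+$. So their meet is $x^-\cap y^-$. Thus $D$ is a meet-semilattice, with $(x\wedge y)^-=x^-\cap y^-$ in all cases. As $H$ is cofinal, $D$ is directed and has no greatest element.

*Nonempty chains have enough maximal lower bounds.* Let $Z$ be a nonempty chain without a least element, and let $V$ be the filter generated by the $z^-$ for $z\in Z$. A chain has at most two elements with the same $z^-$, so $V$ has no least element. Moreover $x\in L(Z)$ if and only if $V\subseteq x^+$.

If $x\in L(Z)$ is not maximal, take $y\in L(Z)$ with $x<y$. Then $x\le e_0(y^-,V)\in L(Z)$. This element is maximal in $L(Z)$, since a larger $w\in L(Z)$ would make $w^-$ both a member and a lower bound of $V$.

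*The only closure subset is $D$.* Let $C$ be a closure subset with operator $f$, and let $b\in H$. For $\alpha<\omega_1$, choose $c_\alpha\in C$ above $b\cup\{\xi:\xi_\alpha=1\}$. Let $S_\alpha$ be a finite set of coordinates determining $c_\alpha^-$. It necessarily contains $\alpha$.

By the $\Delta$-system lemma, uncountably many of the $S_\alpha$ have the same pairwise intersection. Discarding the indices lying in that intersection, we find $\alpha_0,\alpha_1,\dots$ with $\alpha_j\notin S_{\alpha_k}$ for $j\ne k$. Put $d_k=c_{\alpha_0}\wedge\dots\wedge c_{\alpha_k}\in C$. The indicator function of $\{\alpha_0,\dots,\alpha_k\}$ belongs to $d_k^-$ but not to $d_{k+1}^-$. So the $d_k^-$ generate a filter $V$ without a least element, and $b$ is a lower bound of $V$.

For $e=e_j(b,V)$ we have $f(e)\le d_k$ for all $k$. Hence $f(e)^-\notin V$, which forces $f(e)=e$. Therefore $b=e_0(b,V)\wedge e_1(b,V)\in C$, and so $H\subseteq C$. For any $e\in D\setminus H$, the element $f(e)$ now lies below every member of $e^+$, which again forces $f(e)=e$. Thus $C=D$.

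The order $F=D\oplus\omega^*$ is a meet-semilattice with a top, hence a confluence. It satisfies (I) by the Claim. Let $Y=\omega^*$. Since $D$ is directed, the order of $D$ together with equality on $Y$ is a $Y$-simulation. So $M_Y(t)=D^t$ for $t\in D$, and this set has no greatest element. Hence $F$ is not coherently complete. ∎
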